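# Dual Acceleration Without a Dual Objective: A Two-Thirds Law for the Primal-Dual Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimality system of a bilinearly coupled minimax problem after its nonsmooth dual term is replaced by an arbitrary maximal monotone operator. The linear convergence proof of Li and Li for the Primal-Dual Proximal Gradient (PDPG) method survives this replacement, but their accelerated method can diverge. We determine the complexity of optimally tuned PDPG under their relaxed rank assumption, up to universal constants, for every extrapolation parameter $\theta\in[0,1]$. Its dependence on the coupling condition number $\chi$ is linear for $\theta<1/2$ and exactly $\chi^{2/3}$ for $\theta\ge 1/2$. In the latter range, a sector condition on the operator gives a sharp interpolation between $\chi^{2/3}$ and $\chi^{1/2}$. We then give a single-loop method with moving anchors that attains the optimal square-root complexity for every maximal monotone operator.

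**Index Terms.** Minimax optimization, monotone inclusions, primal-dual splitting, linear convergence, lower bounds.

## I. Introduction

**Table I.** Complexities under Assumptions 1 and 2 with $\chi\ge1$, omitting $\log(1/\epsilon)$. The condition numbers are defined in (2). The symbol $\Theta$ refers to the worst case of PDPG with its best constant step sizes.

| Method | Restrictions | Complexity |
|---|---|---|
| PDPG, $\theta=0$ [1] | $M=\partial g_2$, $g_1$ quadratic | $O(\kappa_y+\kappa_x\chi)$ |
| Methods without momentum [6], [7] | $M=0$, $g_1$ affine | $O(\kappa_x+\chi)$ |
| APDG [8] | $M=0$, $P=0$ | $O(\sqrt{\kappa_y}+\sqrt{\kappa_x\chi}+\chi)$ |
| Li and Grigas [12] | $M=\partial g_2$, $g_1$ affine | $O(\sqrt{\kappa_x\chi})$ |
| iDAPG [1], inner iterations | $M=\partial g_2$ | $\tilde O(\sqrt{\kappa_x\kappa_y}+\kappa_x\sqrt{\chi})$ |
| **This paper:** PDPG, $\theta=0$ | none | $\Theta(\kappa_y+\kappa_x\chi)$ |
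| **This paper:** PDPG, $\theta\in[\frac12,1]$ | none | $\Theta(\kappa_x+\kappa_y+\kappa_x^{1/3}\chi^{2/3})$ |
| **This paper:** PDPG, $\theta\in[\frac12,1]$ | sector constant $\gamma$ | $\Theta(N_\gamma)$, see (6) |
| **This paper:** anchored PDPG | none | $O(\sqrt{\kappa_y}+\sqrt{\kappa_x\chi})$ |

This paper concerns the problem of finding $(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ with

$$
0\in\nabla f_1(x)+\partial f_2(x)+B^\top y,\qquad 0\in\nabla g_1(y)+M(y)-Bx. \tag{P}
$$

The functions $f_1,f_2,g_1$ are convex and $M$ is maximal monotone. For $M=\partial g_2$, (P) describes the saddle points of $f_1(x)+f_2(x)+y^\top Bx-g_1(y)-g_2(y)$, the problem studied by Li and Li [1].

Other operators appear as soon as two regularized linear models compete. Consider

$$
\min_{x_1}\max_{x_2}\ r_1(x_1)+\Psi(B_1x_1,B_2x_2)-r_2(x_2), \tag{1}
$$

where $r_1,r_2$ are smooth and strongly convex, and $\Psi$ is finite and convex-concave. This is (P) with $f_1(x)=r_1(x_1)+r_2(x_2)$, $f_2=g_1=0$, $B=\operatorname{diag}(B_1,B_2)$, and $M$ the inverse of the saddle operator of $\Psi$. In general this $M$ is not a subdifferential, so there is no dual objective to minimize.

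Primal-dual splitting [2], [3] extends to monotone inclusions [4], and it converges linearly when both blocks are strongly monotone [5]. For optimization problems, a rank condition on $B$ can replace strong monotonicity of the dual block. The best bounds we know for methods without momentum or restarts then have order $\kappa_x+\chi$ [6], [7]. Momentum improves the dependence on $\kappa_x$ [8], [9]. The optimal dependence $\sqrt\chi$ was reached with nested loops in [10], [11], and recently with a single loop in [12]. Li and Li [1] weakened the rank condition to $BB^\top+cP\succ0$, where $P$ is the Hessian of a quadratic part of $g_1$.

The two methods of [1] use the term $g_2$ in different ways:

1. The analysis of PDPG uses only that $\operatorname{prox}_{\beta g_2}$ is the resolvent of a monotone operator. It gives a bound linear in $\chi$.
2. The analysis of the inexact Dual Accelerated Proximal Gradient method (iDAPG) uses the values of $g_2$, as does the dual-side analysis in [12]. It gives $\sqrt\chi$.

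This contrast suggests a question:

*How much acceleration does the relaxed rank condition provide when the dual operator is only monotone?*

**We answer it in two parts.**

1. We prove matching upper and lower bounds for PDPG. At $\theta=0$, the bound of [1] is sharp for the class of operators that its proof covers. For $\theta\in[\frac12,1]$, the exponent of $\chi$ falls to $2/3$, and no constant parameters do better. We also determine how far $M$ can be from a subdifferential before the exponent $1/2$ is lost. To our knowledge, neither the two-thirds law nor this transition has been observed before.
2. We show that moving anchors restore the optimal complexity for every $M$. The method has no inner loop or restart, and it covers the whole dual-strongly-convex case of [1], including $f_2\neq0$. Even for $M=\partial g_2$, this class is larger than those treated in [10] and [12], and it includes nonsmooth problems excluded by [11].

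*Notations:* Norms are Euclidean or spectral. We write $J_M=(I+M)^{-1}$ for the resolvent, $f^*$ for the Fenchel conjugate, and $\sigma$ for an upper bound on $\|B\|$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.

## II. Exact Complexity of PDPG under Assumptions 1 and 2

> **Algorithm 1** (PDPG [1], with a resolvent in the dual step)
>
> **Input:** $\alpha,\beta>0$, $\theta\ge0$, $x^0,y^0$. For $k=0,1,\dots$:
>
> 1. $x^{k+1}=\operatorname{prox}_{\alpha f_2}\big(x^k-\alpha(\nabla f_1(x^k)+B^\top y^k)\big)$
> 2. $y^{k+1}=J_{\beta M}\big(y^k-\beta\nabla g_1(y^k)+\beta B(x^{k+1}+\theta(x^{k+1}-x^k))\big)$

Apart from the role of $M$, our assumptions are those of [1].

**Assumption 1.** The function $f_1$ is $\mu_x$-strongly convex and $L_x$-smooth, with $\mu_x>0$. The function $g_1$ is convex and $L_y$-smooth. The function $f_2$ is proper, closed and convex. The operator $M$ is maximal monotone.

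**Assumption 2.** We have $f_2=0$ and $g_1(y)=g_3(y)+\frac12y^\top Py$, with $g_3$ convex and $P\succeq0$. Moreover, $BB^\top+L_xP\succeq L_x\mu_\varphi I$ for some $\mu_\varphi>0$.

Let $\varphi(y)=g_1(y)+(f_1+f_2)^*(-B^\top y)$. By [1, Lemma 1], $\varphi$ is smooth under Assumption 1, and it is $\mu_\varphi$-strongly convex if Assumption 2 also holds. Eliminating $x$ turns (P) into $0\in\nabla\varphi(y)+M(y)$. Thus (P) has a unique solution $(x^*,y^*)$ whenever $\varphi$ is strongly convex. Set

$$
\kappa_x=\frac{L_x}{\mu_x},\qquad \kappa_y=\frac{L_y}{\mu_\varphi},\qquad \chi=\frac{\sigma^2}{L_x\mu_\varphi}. \tag{2}
$$

The last two numbers are called $\kappa_{xy^2}$ and $\kappa_{xy^3}$ in [1]. For $P=0$ and the best constants, $\chi$ is the condition number of $BB^\top$.

We measure rotation in $M$ by a symmetric variant of the angle-boundedness of Brézis and Browder [16].

**Definition 1.** The operator $M$ has *sector constant* $\gamma\in[1,\infty)$ if

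$$
\langle u_1-u_0,y_2-y_0\rangle\le\gamma\big(\langle u_1-u_0,y_1-y_0\rangle+\langle u_2-u_0,y_2-y_0\rangle\big) \tag{3}
$$

whenever $u_i\in M(y_i)$ for $i=0,1,2$. The value $\gamma=\infty$ imposes no condition.

For $\gamma=1$, (3) is 3-cyclic monotonicity, which every subdifferential satisfies. Multiplication by $\zeta\in\mathbb C$ on $\mathbb R^2\cong\mathbb C$ is monotone if $\operatorname{Re}\zeta\ge0$. It satisfies (3) if $|\zeta|\le2\gamma\operatorname{Re}\zeta$.

Write $\delta=\max\{1-2\theta,0\}$ and

$$
\mathcal R_k=\tfrac1\alpha\|x^k-x^*\|^2+\tfrac1\beta\|y^k-y^*\|^2 .
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $M$ have sector constant $\gamma\in[1,\infty]$, and let $\theta\in[0,1]$. Suppose that*

$$
\max\{\alpha L_x,\ \beta L_y,\ \sqrt{\alpha\beta}\,\sigma\}\le\tfrac14,\qquad \delta^2\beta\sigma^2\le\tfrac18\mu_x. \tag{4}
$$

*Then PDPG satisfies $\mathcal R_k\le8e^{-ck/K}\mathcal R_0$ for a universal $c>0$, where*

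$$
K=\frac1{\alpha\mu_x}+\frac1{\beta\mu_\varphi}+\min\Big\{q^{-1/2},\ (\gamma^2/q)^{1/3}\Big\},\qquad q=\alpha^2\beta\mu_xL_x\mu_\varphi. \tag{5}
$$

*Proof.* See Appendix A.

Optimizing the step sizes leads to the quantity

$$
N_\gamma=\kappa_x+\kappa_y+\sqrt{\kappa_x\chi}+\min\Big\{(\kappa_x\chi^2)^{1/3},\ (\gamma^2\kappa_x\chi^2)^{1/4}\Big\}. \tag{6}
$$

**Corollary 1.** *For $M$ and $\theta$ as in Theorem 1, put $n=N_\gamma+\delta^2\kappa_x\chi$ and $\Gamma=\max\{\kappa_x,\min\{\gamma^2,n\}\}$. With*

$$
\alpha=\frac{\sqrt{\kappa_x\Gamma}}{4nL_x},\qquad\beta=\frac1{8n\mu_\varphi},
$$

*PDPG reaches $\mathcal R_k\le\epsilon\mathcal R_0$ in $O(n\log(8/\epsilon))$ iterations.*

*Proof.* See Appendix B.

**Theorem 2.** *Fix $\mu_x,L_x,L_y,\mu_\varphi,\sigma$ with $\chi\ge1$, and fix $\gamma\in[1,\infty]$. For any $\alpha,\beta>0$ and $\theta\ge0$, there are a linear instance of (P) and an initial point with the following properties. The instance has $d_x,d_y\le2$, satisfies Assumptions 1 and 2, and has sector constant $\gamma$. The PDPG iterates satisfy $\mathcal R_0>0$ and $\mathcal R_k=\rho^{2k}\mathcal R_0$, where*

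$$
\rho\ge1-C/N_\gamma
$$

*for a universal $C$. If $\gamma=\infty$, then $N_\gamma$ can be replaced by $N_\infty+\delta^2\kappa_x\chi$.*

*Proof.* See Appendix C.

The term $\sqrt{\kappa_x\chi}$ is a weighted geometric mean of $\kappa_x$ and $(\kappa_x\chi^2)^{1/3}$. Hence, for general monotone operators, $\chi\ge1$ and each $\theta\in[0,1]$, the complexity of optimally tuned PDPG is

$$
\boxed{\ \Theta\Big(\big(\kappa_x+\kappa_y+\kappa_x^{1/3}\chi^{2/3}+\max\{1-2\theta,0\}^2\,\kappa_x\chi\big)\log\tfrac1\epsilon\Big).\ } \tag{7}
$$

**Remark 1.** The exponent has an informal explanation. A dual error rotating by an angle $\omega$ per step loses a fraction of order $\omega^2$ in the resolvent. It excites the primal variable with amplitude proportional to $1/\omega$, and so it loses a further fraction of order $q/\omega^2$ through $f_1$. At the worst angle, the total loss is only of order $\sqrt q$. Balancing this against $\beta\mu_\varphi$ gives the two-thirds term. When that term dominates, the resulting primal step has order $(\kappa_x/\chi)^{1/3}/L_x$, well below the step $1/(2L_x)$ chosen in [1].

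## III. Optimal Convergence for the Dual-Strongly-Convex Case

A natural attempt to recover $\sqrt\chi$ is to insert a resolvent into iDAPG. This fails even with exact inner solves, in line with the familiar restriction on inertia for monotone operators [18].

To see this, take $f_1=\frac12\|x\|^2$, $f_2=g_1=0$ and $B=\operatorname{diag}(1,1,\sqrt\kappa)$ with $\kappa\ge16$. Let $M$ multiply the first coordinate plane by $\kappa\zeta$ and vanish on the third coordinate. In that plane, iDAPG becomes

$$
(1+\zeta)y^{k+1}=(1-\tfrac1\kappa)\big(y^k+\varpi(y^k-y^{k-1})\big),\qquad\varpi=\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

A number $r\ne0$ is a characteristic root when $1+\zeta=(1-\frac1\kappa)((1+\varpi)r^{-1}-\varpi r^{-2})$. At $r=e^{i\pi/3}$, the right side has real part $(1-\frac1\kappa)(\frac12+\varpi)>1$. By continuity, some $\zeta$ with $\operatorname{Re}\zeta>0$ produces a root with $|r|>1$. Since $1$ is not a root, every start $y^{-1}=y^0\neq0$ in this plane diverges.

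Remark 1 points to a different remedy, which is to damp rotation directly. We do so by pulling each iterate toward its own running average.

> **Algorithm 2** (Anchored PDPG)
>
> **Input:** $\tau\in(0,\frac12]$, $\alpha=\tau/\mu_x$, $\beta=\tau/\mu_\varphi$, $\bar x^0=x^0$, $\bar y^0=y^0$. For $k=0,1,\dots$:
>
> 1. $(\hat x^k,\hat y^k)=(1-\tau)(\bar x^k,\bar y^k)+\tau(x^k,y^k)$
> 2. $x^{k+1}=\operatorname{prox}_{\frac{\alpha}{1+\tau}f_2}\Big(\frac{x^k+\tau\bar x^k-\alpha(\nabla f_1(\hat x^k)+B^\top y^k)}{1+\tau}\Big)$
> 3. $y^{k+1}=J_{\frac{\beta}{1+\tau}M}\Big(\frac{y^k+\tau\bar y^k-\beta(\nabla g_1(\hat y^k)-B(2x^{k+1}-x^k))}{1+\tau}\Big)$
> 4. $(\bar x^{k+1},\bar y^{k+1})=(1-\tau)(\bar x^k,\bar y^k)+\tau(x^{k+1},y^{k+1})$

Steps 1 and 4 are the Nesterov-type averaging used in [19], [20]. Proximal terms centered at running averages appear in [21], and acceleration of a gradient plus a monotone operator is studied in [22]. The new point is that the dual anchor can be tuned to $\mu_\varphi$, although neither $\nabla g_1$ nor $M$ need be strongly monotone and $\nabla\varphi$ is never evaluated.

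**Theorem 3.** *Let Assumption 1 hold and let $\varphi$ be $\mu_\varphi$-strongly convex. With the notation (2), choose*

$$
\tau=\frac1{2\max\{\sqrt{\kappa_x},\sqrt{\kappa_y},\sqrt{\kappa_x\chi}\}}.
$$

*Then Algorithm 2 satisfies $\mathcal R_k\le2\tau^{-2}(1+\tau/47)^{-k}\mathcal R_0$ for all $k\ge0$.*

*Proof.* See Appendix D.

**Remark 2.** For $\epsilon\le\tau$, the iteration count is $O((\sqrt{\kappa_x}+\sqrt{\kappa_y}+\sqrt{\kappa_x\chi})\log\frac1\epsilon)$. First-order methods in the linear-span model need this many iterations already when $M=0$, $f_2=0$ and $g_1$ is $\mu_\varphi$-strongly convex [23]. For affine $g_1$ and $\chi\ge5$, they need $\Omega(\sqrt{\kappa_x\chi}\log\frac1\epsilon)$ iterations [12, Theorem 4.2]. Thus the exponent $2/3$ is a limitation of PDPG, and the problem class itself has exponent $1/2$.

## IV. Discussions

The results lead to the following comparisons.

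1. At $\theta=0$, the restriction $\beta\lesssim\mu_x/\sigma^2$ of [1] is necessary for general $M$ (Appendix C, Step 3). No proof that uses only monotonicity of $\partial g_2$ can improve the order of their PDPG bound.
2. The exponent of $\chi$ in (7) jumps at $\theta=\frac12$. Convergence on either side of this value has been studied for convex optimization in [14], [15]. Here the value separates two polynomial complexities.
3. For $\theta\in[\frac12,1]$ and large $\chi$, PDPG attains the order $\sqrt{\kappa_x\chi}$ exactly when $\gamma=O(\sqrt{\kappa_x})$. Beyond that point its cost grows like $\sqrt\gamma$, until it reaches $\kappa_x^{1/3}\chi^{2/3}$. The resulting gap to optimal methods is smaller than the quadratic gap between plain and restarted primal-dual iterations in linear programming [13].
4. When $M=\partial g_2$ and $\chi\ge1$, the iteration count of Algorithm 2 matches the outer iteration bound of iDAPG. It improves the bound on evaluations of $\nabla f_1$ and $\operatorname{prox}_{f_2}$ by a factor $\sqrt{\kappa_x}$ and a logarithm.

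We have not optimized the constants. Theorem 2 concerns constant parameters only, and we do not claim that Corollary 1 is sharp when $\gamma<\infty$ and $\theta<\frac12$.

## Appendix A. Proof of Theorem 1

All appendices use the scaled errors

$$
x_k=\frac{x^k-x^*}{\sqrt\alpha},\qquad y_k=\frac{y^k-y^*}{\sqrt\beta},\qquad z_k=(x_k,y_k),
$$

so that $\|z_k\|^2=\mathcal R_k$. They also use

$$
G=\sqrt{\alpha\beta}\,B,\qquad m=\alpha\mu_x,\qquad \ell=\alpha L_x,\qquad \nu=\beta\mu_\varphi .
$$

In particular, $q=m\ell\nu$. Define

$$
f(x)=f_1(x^*+\sqrt\alpha x)-f_1(x^*)-\sqrt\alpha\langle\nabla f_1(x^*),x\rangle,
$$

and define $g$ from $g_1,y^*,\beta$ in the same way. Let

$$
\tilde M(y)=\sqrt\beta\,\big(M(y^*+\sqrt\beta y)+\nabla g_1(y^*)-Bx^*\big).
$$

Then $0\in\tilde M(0)$, and $\tilde M$ is monotone with sector constant $\gamma$.

With $a_k=\nabla f(x_k)$, $b_k=\nabla g(y_k)$ and some $u_{k+1}\in\tilde M(y_{k+1})$, PDPG reads

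$$
\begin{aligned}
v_k&:=x_{k+1}-x_k=-a_k-G^\top y_k,\\
w_k&:=y_{k+1}-y_k=-b_k-u_{k+1}+G(x_{k+1}+\theta v_k).
\end{aligned}\tag{8}
$$

Monotonicity gives $\langle u_k,y_k\rangle\ge0$ for $k\ge1$. Strong convexity, cocoercivity and (4) give

$$
\langle a_k,x_k\rangle\ge\max\{m\|x_k\|^2,\ \|a_k\|^2/\ell\},\qquad
\langle b_k,y_k\rangle\ge\max\{\beta y_k^\top Py_k,\ 4\|b_k\|^2\}. \tag{9}
$$

We first bound the total dissipation and then show that it controls the whole trajectory. This two-step strategy is borrowed from observability arguments for damped equations [17].

**Lemma 1.** *There is a function $V$ with $\frac12\|z\|^2\le V(z)\le2\|z\|^2$ such that $V_k=V(z_k)$ satisfies*

$$
V_k-V_{k+1}\ge\langle a_k,x_k\rangle+\langle b_k,y_k\rangle+\langle u_{k+1},y_{k+1}\rangle+\tfrac38\|w_k\|^2. \tag{10}
$$

*Proof.* Pair the second line of (8) with $2y_{k+1}$, and use the first line at index $k+1$:

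$$
\|y_{k+1}\|^2-\|y_k\|^2+\|w_k\|^2+2\langle b_k+u_{k+1},y_{k+1}\rangle=-2\langle x_{k+1}+\theta v_k,\ v_{k+1}+a_{k+1}\rangle .
$$

We treat the right side using

$$
\begin{aligned}
-2\langle x_{k+1},v_{k+1}\rangle&=\|x_{k+1}\|^2-\|x_{k+2}\|^2+\|v_{k+1}\|^2,\\
-2\langle v_k,v_{k+1}\rangle&\le2\|a_{k+1}-a_k\|^2+\tfrac18\|w_k\|^2-\|v_k\|^2-\|v_{k+1}\|^2,\\
-2\langle v_k,a_{k+1}\rangle&\le2f(x_k)-2f(x_{k+1})-\tfrac1\ell\|a_{k+1}-a_k\|^2 .
\end{aligned}
$$

The second line uses $v_k-v_{k+1}=a_{k+1}-a_k+G^\top w_k$ and $\|G\|\le\frac14$. The third is the standard inequality for smooth convex functions.

Put $U_k=\|y_k\|^2+\|x_{k+1}\|^2-(1-\theta)\|v_k\|^2+2\theta f(x_k)$. Since $1/\ell\ge2$ and $1-2\theta\le\delta$, we obtain

$$
U_{k+1}-U_k\le\delta\|v_k\|^2-\tfrac78\|w_k\|^2-2\langle b_k+u_{k+1},y_{k+1}\rangle-2\langle a_{k+1},x_{k+1}\rangle. \tag{11}
$$

Next, $2\|v_k\|^2=-2\langle v_k,a_k\rangle-2\langle Gv_k,y_k\rangle$ implies $\|v_k\|^2\le\|a_k\|^2-2\langle Gv_k,y_k\rangle$. Equivalently,

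$$
\|v_k\|^2\le\|a_k\|^2+2\langle Gx_{k+1},w_k\rangle-2\langle Gx_{k+1},y_{k+1}\rangle+2\langle Gx_k,y_k\rangle. \tag{12}
$$

By (4), $\delta^2\|G\|^2\le m/8$. Young's inequality and (9) therefore give

$$
\begin{aligned}
\delta\|a_k\|^2&\le\tfrac14\langle a_k,x_k\rangle,\\
2\delta\langle Gx_{k+1},w_k\rangle&\le\tfrac12\langle a_{k+1},x_{k+1}\rangle+\tfrac14\|w_k\|^2,\\
-2\langle b_k,y_{k+1}\rangle&\le-\langle b_k,y_k\rangle+\tfrac14\|w_k\|^2 .
\end{aligned}
$$

Combining these with (11) and (12) proves (10) for $V_k=U_k+2\delta\langle Gx_k,y_k\rangle+\frac54\langle a_k,x_k\rangle$. Expanding $x_{k+1}=x_k+v_k$ gives

$$
V_k=\|z_k\|^2-\tfrac34\langle a_k,x_k\rangle-2(1-\delta)\langle Gx_k,y_k\rangle+\theta\|v_k\|^2+2\theta f(x_k),
$$

which depends only on $z_k$. The last four terms have absolute values at most $\frac3{16},\frac14,\frac18,\frac14$ times $\|z_k\|^2$, respectively, and the last two are nonnegative. This proves the bounds on $V$. ∎

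**Lemma 2.** *We have $\sum_{k\ge1}\|z_k\|^2\lesssim K\mathcal R_0$.*

*Proof.* For a sequence $s$, write $\|s\|_2^2=\sum_{k\ge1}\|s_k\|^2$. Lemma 1 and (9) give $\|z_1\|^2\le4\mathcal R_0$ and

$$
m\|x\|_2^2+\tfrac1\ell\|a\|_2^2+\beta\|P^{1/2}y\|_2^2+\|w\|_2^2+\sum_{k\ge1}\langle b_k+u_k,y_k\rangle\lesssim\mathcal R_0. \tag{13}
$$

Fix $\tau\in(0,1]$. Define a linear filter by $\bar s_1=0$ and $\bar s_{k+1}=(1-\tau)\bar s_k+\tau s_k$. It is a convolution with nonnegative weights of sum one, so $\|\bar s\|_2\le\|s\|_2$. For $(\mathrm ds)_k=s_{k+1}-s_k$, induction shows that

$$
s_k-\bar s_k=(1-\tau)^{k-1}s_1+\tfrac1\tau\,(\overline{\mathrm ds})_k. \tag{14}
$$

*The averaged dual error.* Applying (14) to $x$ gives $\|\bar v\|_2\le2\tau\|x\|_2+\sqrt\tau\|x_1\|$. Also, $G^\top\bar y=-\bar a-\bar v$ and $\tau\le\ell+\tau^2/m$. Hence

$$
\|G^\top\bar y\|_2^2\lesssim(\ell+\tau^2/m)\mathcal R_0. \tag{15}
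$$

Assumption 2 says that $GG^\top+\ell\beta P\succeq\ell\nu I$. Together with (13) and (15), this yields

$$
\|\bar y\|_2^2\lesssim(1/\nu+\tau^2/q)\mathcal R_0. \tag{16}
$$

*The oscillation.* Let $e=y-\bar y$. Applying (14) to $y$ gives

$$
\|e\|_2^2\lesssim\tau^{-2}\mathcal R_0. \tag{17}
$$

In particular, $y$ is square summable.

If $\gamma<\infty$, there is a second estimate. Summation by parts, with $\bar y_1=0$ and $\bar y_{k+1}-\bar y_k=\tau e_k$, gives

$$
-\sum_{k\ge1}\langle w_k,\bar y_{k+1}\rangle=\sum_{k\ge1}\langle e_k+\bar y_k,\tau e_k\rangle=\tau\big(1-\tfrac\tau2\big)\|e\|_2^2. \tag{18}
$$

By (3), for $j\ge1$,

$$
\langle u_{k+1},y_j\rangle\le\gamma\big(\langle u_{k+1},y_{k+1}\rangle+\langle u_j,y_j\rangle\big).
$$

The analogous inequality holds for $\nabla g$ with constant one. Since $\bar y_{k+1}=\sum_{j=1}^k\tau(1-\tau)^{k-j}y_j$, (13) implies

$$
\sum_{k\ge1}\langle b_k+u_{k+1},\bar y_{k+1}\rangle\lesssim\gamma\mathcal R_0 .
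$$

By (13) and (15), the coupling term satisfies

$$
\sum_{k\ge1}|\langle x_{k+1}+\theta v_k,G^\top\bar y_{k+1}\rangle|\le3\|x\|_2\|G^\top\bar y\|_2\lesssim(\sqrt{\kappa_x}+\tau/m)\mathcal R_0 .
$$

Substitute (8) into (18) and put $\gamma'=\gamma+\sqrt{\kappa_x}$. We obtain

$$
\|e\|_2^2\lesssim(\gamma'/\tau+1/m)\mathcal R_0. \tag{19}
$$

*The choice of $\tau$.* By (13), (16), (17) and (19),

$$
\|z\|_2^2\lesssim\Big(\frac1m+\frac1\nu+\frac{\tau^2}q+\min\Big\{\frac1{\tau^2},\frac{\gamma'}\tau\Big\}\Big)\mathcal R_0 .
$$

We have $q\le1$, because $\ell\nu\le\|G\|^2+\ell\beta L_y\le\frac18$. Taking $\tau=q^{1/4}$ bounds the last two terms by $2q^{-1/2}$.

If $\gamma'q\le1$, taking $\tau=(\gamma'q)^{1/3}$ bounds them by $2(\gamma'^2/q)^{1/3}$. If $\gamma'q>1$, this bound follows from the previous one.

Finally, $(\kappa_x/q)^{1/3}=(m^2\nu)^{-1/3}\le1/m+1/\nu$. We may therefore replace $\gamma'$ by $\gamma$ at the cost of a universal constant. ∎

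*Proof of Theorem 1.* Since $V_k$ is nonincreasing, the two lemmas give $jV_j\le\sum_{k=1}^jV_k\lesssim KV_0$. As $K\ge1$, there is an integer $j\lesssim K$, independent of $z_0$, with $V_j\le V_0/2$. Apply this to successive blocks of $j$ iterations. It follows that $\mathcal R_k\le8\cdot2^{-k/j}\mathcal R_0$. ∎

## Appendix B. Proof of Corollary 1

Here $\ell=\sqrt{\kappa_x\Gamma}/(4n)$ and $\nu=1/(8n)$. Since $\kappa_x,\kappa_y,\Gamma\le n$, we have $\alpha L_x\le\frac14$ and $\beta L_y\le\frac18$.

By (6), $n^4\ge\kappa_x^2\chi^2$ and $n^4\ge\kappa_x\chi^2\min\{n,\gamma^2\}$. Hence

$$
\alpha\beta\sigma^2=\frac{\chi\sqrt{\kappa_x\Gamma}}{32n^2}\le\frac1{32},\qquad\frac{\delta^2\beta\sigma^2}{\mu_x}=\frac{\delta^2\kappa_x\chi}{8n}\le\frac18,
$$

so (4) holds.

Moreover, $1/m\le4n$ and $q=\Gamma/(128n^3)$. If $\gamma^2\ge n$, then $q^{-1/2}\le12n$. Otherwise $(\gamma^2/q)^{1/3}\le6n$. In both cases $K\le24n$. ∎

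## Appendix C. Proof of Theorem 2

Put $\lambda=\ell\nu$, so that $\alpha\beta\sigma^2=\chi\lambda$. On $\mathbb C\cong\mathbb R^2$, consider the scaled instances

$$
f(x)=\tfrac h2|x|^2,\quad g=0,\quad G=\sqrt t\,I,\quad\tilde M(y)=\zeta y,\qquad h\in[m,\ell],\quad t\in[\lambda,\chi\lambda].
$$

They satisfy the hypotheses provided that $\operatorname{Re}\zeta\ge0$ and, when $\gamma<\infty$, $|\zeta|\le2\gamma\operatorname{Re}\zeta$. Call such $\zeta$ *admissible*.

By (8), there is a trajectory $z_k=r^kz_0$ with $z_0\ne0$ whenever $r$ is a root of

$$
\pi(r)=(r-1+h)\big((1+\zeta)r-1\big)+t\big((1+\theta)r-\theta\big).
$$

A prescribed $r\notin\{0,1-h\}$ is a root exactly when

$$
\zeta=\frac{1-r}r-\frac t{r-1+h}-\frac{\theta t\,(r-1)}{r\,(r-1+h)}. \tag{20}
$$

Let $\Delta\in(0,1]$, and suppose that $|r|\le1-\Delta$ for every geometric trajectory of every instance allowed in the theorem. It suffices to prove $\Delta\lesssim1/T$ for each summand $T$ of the claimed complexity.

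**Step 1: instances with $M=0$.** Take $h=\ell$ and $t=\chi\lambda$. The polynomial $\pi$ has no real root at or below $-1$, so $\pi(-1)=4-2\ell-(1+2\theta)\chi\lambda>0$. Thus

$$
\ell<2,\qquad(1+2\theta)\lambda<4/\chi. \tag{21}
$$

Next take $h=\ell$ and $t=\lambda$. The numbers $s=1-r$ solve $s^2-(\ell+(1+\theta)\lambda)s+\lambda=0$. Their reciprocals sum to at least $1/\nu$, so one of them has modulus at most $2\nu$. Hence $\Delta\le2\nu$.

For $f_1=\frac{\mu_x}2\|x\|^2$, $g_1=0$ and $B=(\sigma,0)$, the second primal coordinate is multiplied by $1-m$ at each step. Hence $\Delta\le m<2/\kappa_x$. Combining these estimates gives

$$
\Delta^2\le2m\nu=\frac{2\lambda}{\kappa_x}<\frac8{\kappa_x\chi}. \tag{22}
$$

If $\kappa_y\ge1$, take $B=0$ and $g_1=\frac{L_y}2y^2$, with $P=L_y$. The dual multiplier is $1-\kappa_y\nu$, so $\nu<2/\kappa_y$ and $\Delta<4/\kappa_y$. If $\kappa_y<1$, this summand is dominated by $\kappa_x$.

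**Step 2: a slowly damped rotation.** If $\gamma<8$, the last summand of (6) is $O(\sqrt{\kappa_x\chi})$, and (22) suffices. So let $\gamma\ge8$. Choose $h=m$, $t=\lambda$ and

$$
d=\frac\Delta{16},\qquad\omega=\min\Big\{\frac{\sqrt d}2,\frac{\gamma d}8\Big\},\qquad r=1-d-i\omega .
$$

Then $d\le\omega$, $\omega^2\le d/4$ and $1-d\le|r|\le1$. Also,

$$
\operatorname{Re}\frac{1-r}r=\frac{d(1-d)-\omega^2}{|r|^2}\ge\frac d2,\qquad\Big|\frac{1-r}r\Big|\le2\omega,\qquad|r-1+m|\ge\omega .
$$

The number $\zeta$ in (20) therefore satisfies

$$
\operatorname{Re}\zeta\ge\frac d2-\frac{m\lambda}{\omega^2}-2\theta\lambda,\qquad|\zeta|\le2\omega+\frac\lambda\omega+2\theta\lambda .
$$

Suppose that both $(1+2\theta)\lambda\le\omega^2/2$ and $m\lambda\le d\omega^2/8$. Then $\operatorname{Re}\zeta\ge d/4$ and $|\zeta|\le4\omega\le\gamma d/2$, so $\zeta$ is admissible. This is impossible because $|r|>1-\Delta$. One of the two inequalities must fail.

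- If the first fails, (21) gives $\omega^2<8/\chi$. By (22), $\Delta^2\omega^2\lesssim1/(\kappa_x\chi^2)$.
- If the second fails, then $d\omega^2<8\lambda^2/(\kappa_x\nu)$. Since $\nu\ge\Delta/2$ and $\lambda<4/\chi$, we again get $\Delta^2\omega^2\lesssim1/(\kappa_x\chi^2)$.

By the definition of $\omega$, it follows that

$$
\min\{\Delta^3,\gamma^2\Delta^4\}\lesssim\frac1{\kappa_x\chi^2}.
$$

This is the required bound for the last summand of (6).

**Step 3: an undamped rotation.** Let $\gamma=\infty$ and $\theta<\frac12$. Take $h=m$ and $t=\chi\lambda<4$. Suppose that $\delta^2t\ge24m$. Then $s=4m/\delta$ lies in $(0,1)$. Choose $r$ with $|r|=1$ and $\operatorname{Re}r=1-s$. Taking real parts in (20) gives

$$
\operatorname{Re}\zeta=-s+t\,\frac{\delta s+2\theta s^2-m(1+\theta s)}{m^2+2(1-m)s}.
$$

The numerator is at least $\delta s/2$, and the denominator lies in $(0,3s]$. Thus $\operatorname{Re}\zeta\ge-s+t\delta/6\ge0$. An admissible instance has a root on the unit circle, which is a contradiction.

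Hence $\delta^2t<24m$, that is, $\delta^2\beta\sigma^2<24\mu_x$. Consequently $\Delta\le2\nu<48/(\delta^2\kappa_x\chi)$. ∎

## Appendix D. Proof of Theorem 3

Scale all sequences as in Appendix A. Bars and hats now refer to Algorithm 2. Let $s^*=-\nabla f_1(x^*)-B^\top y^*\in\partial f_2(x^*)$, and define

$$
\tilde f_2(x)=f_2(x^*+\sqrt\alpha x)-f_2(x^*)-\sqrt\alpha\langle s^*,x\rangle,\qquad F=f+\tilde f_2,\qquad h(z)=f(x)+g(y).
$$

The functions $f,g,\tilde f_2,F$ and their conjugates are nonnegative. By the choice of $\tau$, we have $\|G\|\le\frac12$, the function $h$ is $\frac1{4\tau}$-smooth, and $f$ and $F$ are $\tau$-strongly convex.

The function $g(y)+F^*(-G^\top y)$ equals $\varphi(y^*+\sqrt\beta y)$ minus its linearization at $y=0$. Hence

$$
\tau\|z\|^2\le2h(z)+2F^*(-G^\top y). \tag{23}
$$

Since $F^*$ is nonnegative and $\frac1\tau$-smooth, $\|\nabla F^*(p)\|^2\le2F^*(p)/\tau$. The descent lemma and Young's inequality then give

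$$
F^*(p+\tau e)\le2F^*(p)+\tau\|e\|^2. \tag{24}
$$

**Step 1: an energy inequality.** Put $e_k=(e_k^x,e_k^y)=z_{k+1}-\bar z_k$ and $c_k=(a_k,b_k)=\nabla h(\hat z_k)$. For some $s_{k+1}\in\partial\tilde f_2(x_{k+1})$ and $u_{k+1}\in\tilde M(y_{k+1})$, the updates read

$$
\begin{aligned}
x_k-x_{k+1}-G^\top y_k&=\tau e_k^x+p_k,\qquad p_k:=a_k+s_{k+1},\\
y_k-y_{k+1}+G(2x_{k+1}-x_k)&=\tau e_k^y+b_k+u_{k+1}.
\end{aligned}\tag{25}
$$

Let $\|z\|_S^2=\|z\|^2-2\langle Gx,y\rangle$, which lies between $\frac12\|z\|^2$ and $\frac32\|z\|^2$. Pair (25) with $2z_{k+1}$. Using $\langle u_{k+1},y_{k+1}\rangle\ge0$ and $\langle s_{k+1},x_{k+1}\rangle\ge\tilde f_2^*(s_{k+1})$, we get

$$
\|z_k\|_S^2-\|z_{k+1}\|_S^2-\|z_{k+1}-z_k\|_S^2\ge2\langle\tau e_k+c_k,z_{k+1}\rangle+2\tilde f_2^*(s_{k+1}).
$$

Because $\bar z_{k+1}=\bar z_k+\tau e_k$,

$$
2\tau\langle e_k,z_{k+1}\rangle=\|\bar z_{k+1}\|^2-\|\bar z_k\|^2+\tau(2-\tau)\|e_k\|^2 .
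$$

Because $\bar z_{k+1}-\hat z_k=\tau(z_{k+1}-z_k)$, smoothness and the Fenchel–Young relations give

$$
\langle c_k,\bar z_{k+1}\rangle\ge h^*(c_k)+h(\bar z_{k+1})-\tfrac\tau8\|z_{k+1}-z_k\|^2,\qquad\langle c_k,\bar z_k\rangle\le h^*(c_k)+h(\bar z_k).
$$

Now use $\tau z_{k+1}=\bar z_{k+1}-(1-\tau)\bar z_k$ and $h^*(c_k)+\tilde f_2^*(s_{k+1})\ge F^*(p_k)$. For $E_k=\|z_k\|_S^2+\|\bar z_k\|^2$, these estimates combine to

$$
E_k-E_{k+1}\ge\tfrac32\tau\|e_k\|^2+2F^*(p_k)+\tfrac2\tau\big(h(\bar z_{k+1})-(1-\tau)h(\bar z_k)\big). \tag{26}
$$

**Step 2: passing to the dual average.** Define $\xi_k=-G^\top\bar y_k-\tau e_k^x$ for $k\ge0$, and $\xi_{-1}=-G^\top y_0$. For $k\ge1$ we have $e_k^x=x_{k+1}-x_k+(1-\tau)e_{k-1}^x$, so (25) gives

$$
\xi_k=(1-\tau)\xi_{k-1}+\tau(p_k+\tau e_k^x).
$$

This also holds for $k=0$, since $\bar z_0=z_0$. By convexity and (24),

$$
\tfrac1\tau\big(F^*(\xi_k)-(1-\tau)F^*(\xi_{k-1})\big)\le2F^*(p_k)+\tau\|e_k\|^2 .
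$$

Set $T_k=2h(\bar z_k)+F^*(\xi_{k-1})$ and $W_k=E_k+(\frac1\tau-\frac12)T_k$. Then (26) yields

$$
D_k:=W_k-W_{k+1}\ge\tfrac12\big(\tau\|e_k\|^2+T_k+T_{k+1}\big). \tag{27}
$$

**Step 3: contraction.** Since $-G^\top\bar y_k=\xi_k+\tau e_k^x$, inequalities (23), (24) and (27) give

$$
\tau\|\bar z_k\|^2\le T_k+4T_{k+1}+2\tau\|e_k\|^2\le8D_k,\qquad\tau\|e_k\|^2\le2D_k .
$$

Both $\|z_{k+1}\|$ and $\|\bar z_{k+1}\|$ are at most $\|\bar z_k\|+\|e_k\|\le\sqrt{18D_k/\tau}$. Therefore

$$
\tau W_{k+1}\le\tau E_{k+1}+T_{k+1}\le45D_k+2D_k,
$$

that is, $W_{k+1}\le(1+\tau/47)^{-1}W_k$.

Finally, $T_0\le\frac3{8\tau}\mathcal R_0$ and $E_0\le\frac52\mathcal R_0$. As $\tau\le\frac12$, this gives $W_0\le\tau^{-2}\mathcal R_0$. The theorem follows from $\mathcal R_k\le2W_k$. ∎
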